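# Optimal rates for asynchronously parallel derivative-free local optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how quickly $c$ asynchronous workers returning exact function values can converge to a nondegenerate local minimizer of a smooth function of $n$ variables. Progress is measured by $\log\log(1/\text{error})$. To every order in which evaluations can start and finish we attach an explicit capacity. Started close enough to the minimizer, one interpolation method makes progress proportional to this capacity without knowing the order in advance. On almost every objective in a Gaussian family of analytic functions, no method does asymptotically better by more than an absolute constant factor. For independent, identically distributed evaluation times with finite mean and no preemption, we determine the optimal asymptotic wall-clock rate up to absolute constants for every $n$, $c$, and distribution. We determine it up to $1+o(1)$ when $n\to\infty$ and $c=o(n^2)$. These rates are attained by a version of the method whose sequence of distinct points, with high probability over a seed, does not depend on the evaluation times. For times uniform on $[0,2]$ and $c\ge (n+1)(n+2)/2$, the optimal rate has order $\sqrt c\,\log(n+1)/n$, whereas methods that wait for full batches have rate $O(\log c)$.

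**Keywords** Asynchronous algorithms · Derivative-free optimization · Order of convergence · Oracle complexity · Reproducibility

**Mathematics Subject Classification** 65K05 · 65Y05 · 65Y20 · 90C56

## 1 Introduction

We consider the local phase of solving

$$
\underset{x\in\mathscr D}{\text{minimize}}\ f(x),\qquad \mathscr D=[-1,1]^n, \tag{1}
$$

when only values of $f$ are available, $c$ workers compute them concurrently, and evaluation times vary. The task is to converge to a local minimizer $x^*$ at which the Hessian is positive definite.

The multistart solver APOSMM of Larson and Wild [10] is built on the premise that a local run is largely a sequential expense, so it uses concurrency across runs. Its authors close by asking for the best local method in their setting, one that can usefully request several points at once and can be restarted deterministically. They also describe a synchronized variant, POSMM, which gives up efficiency to gain some determinism. This raises three questions. How much can asynchronous workers accelerate a single local run? How does the answer depend on the evaluation times? Must reproducibility cost anything?

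We answer these questions for the asymptotic rate of convergence with exact function values. Section 3 defines the *capacity* of a timing pattern and gives a local method whose progress is at least a quarter of the capacity (Theorem 1). Section 4 shows that, for almost every objective in a Gaussian family, no method exceeds an absolute multiple of the capacity (Theorem 2). That bound allows randomization and unlimited memory, and it holds for all patterns simultaneously. Section 5 derives the optimal wall-clock rate for independent evaluation times and attains it reproducibly (Theorem 3).

One consequence is that removing idle time is only part of the benefit of asynchrony. With the uniformly distributed times used in the experiments of [10], synchronizing loses less than half of the evaluations. It nevertheless slows convergence by a factor that is unbounded as $c$ grows.

Throughout, $\mathscr B$ is the closed Euclidean unit ball and

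$$
M_k=\binom{n+k}{k},\qquad d=\min\{k\ge2: M_k\ge c\},\qquad \operatorname{acc}(x)=\log\log\Big(e+\frac1{\|x-x^*\|}\Big).
$$

Thus $M_k$ is the dimension of the space of polynomials of degree at most $k$. Doubling the number of correct digits adds about $\log 2$ to $\operatorname{acc}$. An *absolute* constant depends on nothing, not even on $n$ or $c$.

## 2 Background

For one equation in one unknown, Brent, Winograd, and Wolfe [3] found the maximal order of iterations with memory. Miranker [11] and Winograd [18] studied parallel iterations, for which the speedup is logarithmic in the number of processors. Kung [9] analyzed asynchronous zero-finding, and Bojańczyk [1] found an optimal method within a class of asynchronous Newton methods. We know of no published bound that covers all derivative-free minimization methods in several variables under arbitrary timing.

Asynchronous pattern search [6] and parallel model-based methods [21] come with global convergence results. Lower bounds for prescribed dependency graphs, and optimal wall-clock complexities, are known for stochastic gradient oracles [16,17,20], where convergence is sublinear. The idle time caused by synchronization is analyzed in [5].

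Several of our ingredients are classical. Interpolating the most recent values goes back to the multivariate secant method [19] and successive parabolic interpolation [8], and full quadratic models underlie UOBYQA [12]. Reusing second-order information over many cheaper steps is the idea of Shamanskii [14] and Brent [2]; see also [4]. Rounding to a randomly shifted grid is a standard way to obtain reproducibility [7].

Our lower bound perturbs $f$ by polynomials that vanish at the evaluated points, in the spirit of [3], and uses the Gaussian setting of information-based complexity [15]. Its dimension count is related to Rabin's bound for solving linear systems by scalar products [13].

## 3 Algorithmic details and theory

### 3.1 Timing patterns

Number the points $y_1,y_2,\dots$ in the order in which they are issued to workers. Let $C_i$ be the set of indices whose values have returned when $y_i$ is issued. A *pattern* of length $T$ is any sequence with

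$$
C_1\subseteq\dots\subseteq C_T,\qquad C_i\subseteq\{1,\dots,i-1\},\qquad |C_i|\ge i-c .
$$

A *method* chooses $y_i\in\mathscr D$ and an estimate $x_i\in\mathscr D$ of $x^*$. Both are Borel functions of $C_1,\dots,C_i$, the values $(f(y_j))_{j\in C_i}$, and a random seed independent of $f$.

Let $\sigma_m(i)$ be the $m$th largest element of $C_i$. When defined, it is nondecreasing in $i$ and satisfies $\sigma_m(i)\ge i-m-c+1$. For an interval of indices $J=[j,i)$ with $1\le j\le i\le T$, define:

- the *fresh count* $\nu(J)=|C_i\cap J|$, the number of evaluations both issued and returned during $J$;
- the *degree* $k(J)$, the largest $k\le d$ with $M_k\le\nu(J)$, or $1$ if $\nu(J)<M_1$;
- the *depth* $R_m(J)$, the largest number of disjoint subintervals of $J$ that each have fresh count at least $m$.

All three are monotone under inclusion, and $\nu$ is superadditive. The *capacity* of the pattern is

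$$
\operatorname{cap}(T)=\max\sum_J\log\big(k(J)\,R_{n+1}(J)\big), \tag{2}
$$

where the maximum is over families of disjoint intervals with $\nu(J)\ge M_2$. Every interval of length $M_2+c$ qualifies. Hence $\operatorname{cap}(T)$ grows at least linearly in $T$, uniformly over patterns.

### 3.2 Algorithmic description

Put $L=M_d+c$. Fix unit vectors $u_1,\dots,u_L$ such that, for $1\le k\le d$, no nonzero homogeneous polynomial of degree $k$ vanishes at $M_k-M_{k-1}$ of them. This requires finitely many determinants to be nonzero, so almost every choice works. Extend the list periodically.

The algorithm uses a nondecreasing sequence of *targets* $a_i$. The targets are *admissible* if

$$
a_i=1\quad(i\le L),\qquad a_i\le\sum_{k=1}^d a_{\sigma_{M_k}(i)}\quad(i>L). \tag{3}
$$

The *greedy* targets take equality in (3). They are nondecreasing by induction, and computing them requires no knowledge of future timing.

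> **Algorithm 1:** Asynchronous interpolation method.
>
> **input:** a point $x_0$; a parameter $\eta\in(0,1/e)$; a shift $w\in[0,1]^n$.
>
> For $i=1,2,\dots$, when a new point is requested:
>
> 1. Take an admissible target $a_i$ and set $r_i=\eta^{a_i+i+L}$.
> 2. If $i\le L$, set $x_i=x_0$. Otherwise let $q_i$ be the polynomial of degree at most $d$ that interpolates $f$ at the points with the $M_d$ largest indices in $C_i$, and let $x_i$ minimize $q_i$ on $x_0+\eta\mathscr B$.
> 3. Let $\hat x_i$ be a point of the grid $\eta r_i(\mathbb Z^n+w)$ nearest to $x_i$.
> 4. Issue $y_i=\hat x_i+r_iu_i$.

The rounding in Line 3 is needed only for reproducibility.

### 3.3 Convergence result

**Assumption 1**

(A) The point $x^*$ is an interior local minimizer with $\nabla^2f(x^*)\succ0$, and $f$ is of class $C^{d+1}$ near $x^*$.

(B) The parameter $\eta$ is sufficiently small, depending only on $f$, $x^*$, $n$, $c$, and the vectors $u_i$. Moreover, $\|x_0-x^*\|\le\eta^{2L+2}$.

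We first bound the interpolation error on points at widely separated distances from $x^*$.

**Lemma 1** *Let Assumption 1(A) hold and put $M=M_d$. There is $\eta_0>0$ with the following property. Let $v_1,\dots,v_M$ be members of $u_1,\dots,u_L$ with distinct indices. Let $\|\tilde v_l-v_l\|\le\eta_0$, $0<s_l\le\eta_0s_{l+1}$, and $s_M\le\eta_0$. Then $f$ has a unique interpolant $q$ of degree at most $d$ at the points $x^*+s_l\tilde v_l$, and*

$$
\|\nabla^j(q-f)(x^*)\|=O\Big(\prod_{k=j}^d s_{M_k}\Big),\qquad 1\le j\le d .
$$

*Proof* Take $x^*=0$. The interpolation matrix has entries $s_l^{|\alpha|}\tilde v_l^{\,\alpha}$. Each term of its determinant assigns a degree to each row $l$ and carries the weight $\prod_l s_l^{\deg(l)}$. Exchanging two degrees that are out of order multiplies the weight by at least $1/\eta_0$.

The largest weight $\Pi$ therefore comes from giving degree $k$ to the rows $M_{k-1}<l\le M_k$, and every other assignment has weight at most $\eta_0\Pi$. The coefficient of $\Pi$ is a product of one determinant for each degree. It is bounded away from zero by the choice of the $u_i$. For small $\eta_0$, the determinant is thus at least a constant times $\Pi$ in modulus.

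The difference between $q$ and the Taylor polynomial of $f$ interpolates data of size $O(s_l^{d+1})$. In Cramer's rule for a coefficient of degree $j$, one column of degree $j$ is replaced by a column of degree $d+1$. This raises the sorted list of degrees by one exactly at positions $M_j,\dots,M_d$. The numerator is therefore $O(\Pi\prod_{k\ge j}s_{M_k})$. □

**Lemma 2** *Let Assumption 1 hold.*

(A) *For every shift, pattern, and admissible sequence of targets, $\|x_i-x^*\|\le\eta r_i$. In particular, $\operatorname{acc}(x_i)\ge\log a_i$.*

(B) *Fix the targets and draw $w$ uniformly. With probability at least $1-4n\eta$, the sequences $(\hat x_i)$ and $(y_i)$ are the same for all patterns for which these targets are admissible.*

*Proof* Part (A) holds for $i\le L$ by Assumption 1(B). Let $i>L$ and suppose it holds for all smaller indices. For $j<i$ we then have $y_j=x^*+r_j(u_j+O(\eta))$ and $r_{j+1}\le\eta r_j$. The indices used in Line 2 lie in $[i-L+1,i)$, so they are distinct modulo $L$. Lemma 1 applies.

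Since $\sigma_{M_k}(i)+L\ge i+1$ and $d\ge2$, condition (3) gives

$$
\|\nabla q_i(x^*)\|=O(\eta^{a_i+2i+2})=O(\eta^{i-L+2}r_i).
$$

Lemma 1 also gives $\nabla^2q_i=\nabla^2f(x^*)+O(\eta)$ on $x_0+\eta\mathscr B$, and this ball contains $x^*$. Strong convexity and $q_i(x_i)\le q_i(x^*)$ imply $\|x_i-x^*\|=O(\|\nabla q_i(x^*)\|)$. For small $\eta$,

$$
\|x_i-x^*\|\le\eta^{i-L}\cdot\eta r_i , \tag{4}
$$

which proves (A).

For (B), the grids do not depend on the pattern, and neither do the first $L$ points. For $i>L$, (4) shows that $x_i$ and $x^*$ round to the same grid point unless $x^*$ is within $\eta^{i-L}$ mesh widths of a rounding boundary. This event depends only on $w$ and has probability at most $2n\eta^{i-L}$. Summing over $i>L$ proves (B). □

**Theorem 1** *Let Assumption 1 hold. For all large $T$ and every pattern of length $T$, Algorithm 1 with greedy targets satisfies $\operatorname{acc}(x_T)\ge\frac14\operatorname{cap}(T)$.*

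*Proof* Let $J=[j,i)$ with $j>L$ and $\nu(J)\ge M_1$. For $k\le k(J)$ we have $\sigma_{M_k}(i)\ge j$, so

$$
a_i\ge k(J)\,a_j. \tag{5}
$$

Suppose that $J$ is preceded by an interval $[j',i')$ with fresh count at least $M_2$. Each subinterval $[l,l')$ of $J$ with fresh count at least $M_1$ then gives $a_{l'}\ge a_l+a_{j'}$. Hence

$$
a_i\ge\big(1+R_{n+1}(J)\big)\,a_{j'}. \tag{6}
$$

Take a family attaining (2) and discard the intervals that begin at or before $L$. This changes the sum by $O(\log T)$. Call the remaining intervals $J_1,J_2,\dots$, in order.

Multiply (5) over all these intervals. Separately, multiply (6) over the pairs $(J_1,J_2),(J_3,J_4),\dots$, and again over $(J_2,J_3),(J_4,J_5),\dots$. Each product bounds $a_T$ from below, and together they include every factor in (2) except the depth of $J_1$. Thus

$$
3\log a_T\ge\operatorname{cap}(T)-O(\log T).
$$

Lemma 2(A) and the linear growth of the capacity finish the proof. □

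## 4 A matching bound for all methods

**Assumption 2** The objective is

$$
f(x)=f_0(x)+\varsigma\sum_{\alpha\in\mathbb N^n}\zeta_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},
$$

where $f_0$ is any polynomial, $\varsigma>0$ is arbitrary, and the $\zeta_\alpha$ are independent standard normal variables.

Such an $f$ is almost surely entire. If $f_0$ has a nondegenerate interior minimizer and $\varsigma$ is small, then with high probability so does $f$.

**Theorem 2** *There is an absolute constant $K$ with the following property. Fix any method and let Assumption 2 hold. Almost surely, for every interior local minimizer $x^*$ with positive definite Hessian, all large $T$, and every pattern of length $T$,*

$$
\operatorname{acc}(x_T)\le K\operatorname{cap}(T).
$$

Because the bound holds for all patterns at once, the pattern may depend on $f$. It also holds for countably many methods at once. A rational starting point and rational parameters may therefore be chosen with knowledge of $f$, as Assumption 1(B) requires.

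The proof tracks the polynomials that can be added to $f$ without changing any returned value. We show that their gradients at $x^*$ cannot shrink too quickly.

### 4.1 The minimizer is in general position

Write $z=x^*$, $H=\nabla^2f(z)$, and $\omega=\exp(-e^{T^2})$. We write $X\lesssim Y$ if $X\le e^{O(T^2)}Y$ for all large $T$. For sets, $X\lesssim Y$ means $X\subseteq e^{O(T^2)}Y$. The implied constants may depend on $n$, $c$, $f$, $z$, and the seed. They are uniform over patterns and over the indices and polynomials under discussion.

Give polynomials the Hilbert norm $\|\sum g_\alpha x^\alpha\|^2=\sum\alpha!\,g_\alpha^2$. Let $|g|_\Delta$ be the maximum of $|g|$ on the complex polydisc of radius $2$. For polynomials of degree $O(T)$, Cauchy's estimates show that the two norms agree up to a factor $e^{O(T\log T)}$.

Call a polynomial *tame* if it has degree $O(T)$ and norm at most $e^{O(T^2)}$. Derivatives of tame polynomials are tame, as are products of boundedly many of them.

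**Lemma 3** *Let $\psi$ be holomorphic with $|\psi|\le1$ on $|s|\le4$, and real for real $s$. For $0<\epsilon\le1/e$,*

$$
\int_{-1}^1\frac{|\psi'|}{|\psi|+\epsilon}\,ds=O\big(\log^2(1/\epsilon)\big).
$$

*Proof* A Taylor polynomial $\pi$ of degree $O(\log(1/\epsilon))$ satisfies $|\psi-\pi|\le\epsilon/2$ and $|\psi'-\pi'|\le\epsilon/2$ on $[-1,1]$. The integrand is then at most $1+|\pi'|/(|\pi|+\epsilon/2)$. The polynomial $\pi$ has $O(\log(1/\epsilon))$ intervals of monotonicity. On each, the second term integrates to at most $2\log(1+4/\epsilon)$. □

**Lemma 4** *For each $T$, suppose we are given a list of $e^{O(T^2)}$ entries. Each entry consists of a pattern of length $l\le T$ and two polynomials $P$ and $h$, tame with deterministic constants. Under that pattern, $P$ and $h$ are Borel functions of the seed and $(f(y_j))_{j\in C_l}$, and $h(y_j)=0$ for $j\in C_l$. Then almost surely, for every nondegenerate critical point $z\in\mathscr D$ and all entries,*

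$$
|\nabla P(z)^\top H^{-1}\nabla h(z)|\lesssim|P(z)|+\omega^n. \tag{7}
$$

*Proof* After dividing by $e^{O(T^2)}$, we may assume $|P|_\Delta\le1$ and $|h|_\Delta\le1$. We may also assume $h\ne0$.

Fix an integer $B$. Suppose that $|g|_\Delta\le B$ and that $g$ has a critical point $z\in\mathscr D$ with $\|\nabla^2g(z)^{-1}\|\le B$. Cauchy's estimates and the contraction principle give $\delta,\delta'\in(0,1)$, depending only on $n$ and $B$, such that for complex $|s|\le5\delta$ the function $g+sh$ has exactly one critical point $z(s)$ within $\delta'$ of $z$. This point is holomorphic in $s$ and real for real $s$.

Cover $\mathscr D$ by finitely many closed cells of diameter less than $\delta'$, and fix one cell. Let $\Omega$ be the set of objectives with $|f|_\Delta\le B$ that have a critical point $z$ in this cell with $\|H^{-1}\|\le B$. That critical point is unique. Let $X(f)$ be the left side of (7) divided by the right side when $f\in\Omega$, and let $X(f)=0$ otherwise.

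Reveal the values indexed by $C_l$ in their order of return. Each reveals the Gaussian coordinate of $f-f_0$ along the function $x\mapsto e^{y_j^\top x}$, and $y_j$ is determined by values revealed earlier. By induction, the coordinates orthogonal to these functions keep their original joint distribution after conditioning on the values and the seed.

The polynomial $h$ is orthogonal to these functions because it vanishes at the points $y_j$. Conditionally, then, $f=f^\perp+sh$, where $s$ is centered normal with standard deviation $\varsigma/\|h\|$ and is independent of $f^\perp$. Condition on $f^\perp$ as well.

Partition the $s$-axis into intervals of length $\delta$. If an interval contains an $s_0$ with $f^\perp+s_0h\in\Omega$, then all the relevant critical points for that interval lie on the branch $z(s)$ through $s_0$. For $\psi(s)=P(z(s))$ we have $\psi'=-\nabla P^\top H^{-1}\nabla h$. Lemma 3, rescaled and with $\epsilon=\omega^n$, bounds the integral of $X$ over the interval by $O(e^{2T^2})$.

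The maxima of the normal density over these intervals sum to $O(1+\|h\|)$. Therefore $\mathbb EX\le e^{O(T^2)}$. Markov's inequality, a union bound over the list, and the Borel–Cantelli lemma give $X\lesssim1$ for all entries, almost surely. There are only countably many choices of $B$ and the cell. □

Fix a pattern and put $D=d(d+2)+2$. For a degree $m\le DT+1$ and an index set $S$, let $\mathscr I_m(S)$ be the space of polynomials of degree at most $m$ that vanish at $y_j$ for all $j\in S$. Define

$$
\mathscr E_m(S)=\{\nabla g(z):g\in\mathscr I_m(S),\ \|g\|\le1\},\qquad
v_m(S)=\max\{|g(z)|:g\in\mathscr I_m(S),\ \|g\|\le1\}.
$$

The set $\mathscr E_m(S)$ is the ellipsoid $\Sigma^{1/2}\mathscr B$, where $\Sigma=\sum\nabla g(z)\nabla g(z)^\top$ is summed over an orthonormal basis of $\mathscr I_m(S)$. Let $e_m(S)$ be its largest semiaxis. Adding $b$ indices to $S$ subtracts from $\Sigma$ a positive semidefinite matrix of rank at most $b$. We omit $m$ when it is fixed.

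**Lemma 5** *Almost surely, the following hold for every $z$ as in Theorem 2, all patterns, all $l\le T$, and all $m\le DT+1$.*

(A) $e(C_l)\lesssim\|x_l-z\|+\omega$.

(B) $e(C_l)^2\lesssim v(C_l)+\omega$.

(C) *If $Y\subseteq\{1,\dots,l\}$ and $|Y|<M_k$ with $k\le d+2$, then $v(C_l)^k\lesssim v_k(Y)+\omega$.*

(D) *Let $C_l\subseteq S\subseteq S'\subseteq\{1,\dots,l\}$. If $g\in\mathscr I(S')$, $\|g\|\le1$, and $\nabla g(z)=0$, then*

$$
\nabla^2g(z)H^{-1}\mathscr E(S)\lesssim\mathscr E(S')+\omega\mathscr B .
$$

*Proof* There are $e^{O(T^2)}$ choices of the pattern, $l$, $m$, and the index sets. The points $y_1,\dots,y_l$ and $x_l$ are determined by the seed and the values indexed by $C_l$. So are orthonormal bases, obtained by Gram–Schmidt, of the spaces $\mathscr I$ that appear. These bases have $T^{O(1)}$ members. All the following uses of Lemma 4 therefore fit in one list.

For (A), let $h$ range over the basis of $\mathscr I(C_l)$ and $P$ over the coordinates of $x-x_l$. For (B), take $P=h$ and use $H\succ0$.

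For (C), let $P$ be a basis element of the nonzero space $\mathscr I_k(Y)$. Apply (7) to every derivative $\partial^\beta P$, with $h=g$ and $h=x^{(j)}g$. Here $g$ is a basis element of $\mathscr I(C_l)$ and $x^{(j)}$ is a coordinate. The vector $\nabla(x^{(j)}g)(z)-z^{(j)}\nabla g(z)$ is $g(z)$ times the $j$th unit vector, so

$$
v(C_l)\,\|\nabla\partial^\beta P(z)\|\lesssim|\partial^\beta P(z)|+\omega .
$$

Iterating, and using $v(C_l)\lesssim1$, gives $v(C_l)^k|\partial^\beta P(z)|\lesssim|P(z)|+\omega$ for $|\beta|\le k$. Since $\|P\|=1$, one of these derivatives is bounded away from zero. This proves (C).

For (D), let $g_1,\dots,g_r$ be the basis of $\mathscr I(S')$ and put

$$
Z(x)=[\nabla g_1(x),\dots,\nabla g_r(x),\ \omega I_n].
$$

Let $\Psi(x)$ be the vector of $n\times n$ minors of $Z(x)$. These minors are tame, and $\|\Psi(z)\|\ge\omega^n$. Apply (7) to each minor and each basis element $h$ of $\mathscr I(S)$. By linearity in $h$, the directional derivatives satisfy

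$$
\|\partial_u\Psi(z)\|\lesssim\|\Psi(z)\|\qquad\text{for all }u\in H^{-1}\mathscr E(S). \tag{8}
$$

Let $Z(z)=\sum_{j=1}^n s_jp_jw_j^\top$ be a singular value decomposition, so that $\|\Psi(z)\|=\prod_js_j$. Write $\nabla g(x)=Z(x)\bar w$ with $\|\bar w\|\le1$. Consider the determinant of $[Z(x)w_1,\dots,Z(x)w_n]$ with $w_j$ replaced by $\bar w$. By the Cauchy–Binet formula, it is the inner product of $\Psi(x)$ with a constant vector of norm at most one.

Its $j$th column vanishes at $z$. Its derivative at $z$ along $u$ therefore has modulus $|p_j^\top\nabla^2g(z)u|\prod_{j'\ne j}s_{j'}$. Now (8) gives $|p_j^\top\nabla^2g(z)u|\lesssim s_j$ for every $j$. The ellipsoid with axes $s_jp_j$ is contained in $\mathscr E(S')+\omega\mathscr B$, which proves (D). □

In part (D), the polynomial $g$ may depend on $z$ and on points issued after $y_l$. We use both freedoms below.

### 4.2 Progress while the Hessian is undetermined

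Part (D) says that undetermined second derivatives carry uncertainty from one ellipsoid to the next. If there are many of them, the ellipsoids can shrink only slowly.

**Lemma 6** *Fix positive integers $n,b,q$, and let $a$ be sufficiently large. Let $\mathscr E_j=\Sigma_j^{1/2}\mathscr B$, where $\Sigma_0\succeq\dots\succeq\Sigma_q\succeq0$ and $e^{-a}\mathscr B\subseteq\mathscr E_0$. Let $\mathscr A$ be a space of symmetric $n\times n$ matrices with $\dim\mathscr A>2nb$. Suppose that for each $j<q$, one of the following holds for all $A\in\mathscr A$ with $\|A\|\le1$:*

(I) $e^{-a}A\mathscr E_j\subseteq\mathscr E_{j+1}+e^{-a^2}\mathscr B$;

(II) $e^{-a}A\mathscr E_j\subseteq\mathscr E_j+e^{-a^2}\mathscr B$, *and* $\operatorname{rank}(\Sigma_j-\Sigma_{j+1})\le b$.

*Then $\mathscr E_q$ has a semiaxis of length at least $e^{-\Lambda a}$, where $\Lambda=1+(q+1)n/b$.*

*Proof* Suppose there are counterexamples with $a\to\infty$. Let $s_{j,1}\ge\dots\ge s_{j,n}$ be the semiaxes of $\mathscr E_j$. Pass to a subsequence on which the alternative for each $j$ is fixed, the spaces $\mathscr A$ and orthonormal principal directions converge, and $-a^{-1}\log s_{j,i}\to\ell_{j,i}\in[-\infty,\infty]$. We keep the name $\mathscr A$ for the limit space.

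For real $\theta$ different from all $\ell_{j,i}$, let $\mathscr W_j(\theta)$ be the span of the limiting directions of $\mathscr E_j$ with $\ell_{j,i}<\theta$. Every vector of $\mathscr W_j(\theta)$ is a limit of vectors in $e^{\theta a}\mathscr E_j$. Conversely, every limit of vectors in $e^{\theta a}(\mathscr E_j+e^{-a^2}\mathscr B)$ belongs to $\mathscr W_j(\theta)$.

It follows that $\mathscr W_{j+1}(\theta)\subseteq\mathscr W_j(\theta)$. For all but finitely many $\theta$ and all $A\in\mathscr A$, we also have:

- in case (I), $A\mathscr W_j(\theta)\subseteq\mathscr W_{j+1}(\theta+1)$;
- in case (II), $A\mathscr W_j(\theta)\subseteq\mathscr W_j(\theta+1)$, and eigenvalue interlacing gives $\dim\mathscr W_j(\theta)-\dim\mathscr W_{j+1}(\theta)\le b$.

The function $\dim\mathscr W_j(\theta+1)-\dim\mathscr W_j(\theta)$ has integral at most $n$. It therefore exceeds $b$ on a set of measure less than $n/b$. Choose a nonexceptional $\theta\in(1,\Lambda)$ at which it is at most $b$ for all $j=0,\dots,q$, and write $\mathscr W_j=\mathscr W_j(\theta)$.

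We have $\mathscr W_0=\mathbb R^n$ and $\mathscr W_q=\{0\}$. Thus $\mathbb R^n$ is the orthogonal sum of the spaces $\mathscr V_j=\mathscr W_j\cap\mathscr W_{j+1}^\perp$. A symmetric matrix $A$ is determined by its blocks from $\mathscr V_j$ to $\mathscr V_0\oplus\dots\oplus\mathscr V_j=\mathscr W_{j+1}^\perp$.

For $A\in\mathscr A$, the $j$th block takes values in a fixed space of dimension at most $b$ in case (I), and at most $2b$ in case (II). Hence $\dim\mathscr A\le2b\sum_j\dim\mathscr V_j=2nb$, a contradiction. □

For the rest of this section, we work on the almost sure event of Lemma 5. Fix integers $1\le b\le n$ and $N\ge0$ such that

$$
N=0\qquad\text{or}\qquad N+2nb<\binom{n+1}2. \tag{9}
$$

**Lemma 7** *The following holds for large $T$. Let $0\le j<i\le T$, and suppose that at most $N$ elements of $C_i$ exceed $j$. If $v_{Di-2}(C_i\cap[1,j])\ge e^{-\alpha}$ with $T^{5/2}\le\alpha\le e^{T^{3/2}}$, then*

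$$
v_{Di}(C_i)\ge\exp(-20R\alpha n/b),\qquad\text{where } R=1+R_{b+1}([j+1,i)).
$$

*Proof* There is nothing to prove if no element of $C_i$ exceeds $j$. Otherwise $N>0$. Let $G$ attain $v_{Di-2}(C_i\cap[1,j])$, and work in degree $m=Di$.

Let $\mathscr A$ consist of the symmetric matrices $A$ with $(y_l-z)^\top A(y_l-z)=0$ for all $l\in C_i$ with $l>j$. By (9), $\dim\mathscr A>2nb$. For $A\in\mathscr A$ with $\|A\|\le1$, the tame polynomial

$$
g_A(x)=\tfrac12G(x)\,(x-z)^\top A(x-z)
$$

lies in $\mathscr I(C_i)$. It satisfies $\nabla g_A(z)=0$ and $\nabla^2g_A(z)=G(z)A$.

Put $i_0=j+1$. Let $i_{r+1}$ be the least $l\in(i_r,i]$ with $\nu([i_r,l))>b$, or $i$ if there is none. This process reaches $i_p=i$ with $p\le R\le N+1$. Define

$$
S_r=C_i\cap[1,i_r),\qquad S_r'=S_r\cup C_{i_{r+1}-1}.
$$

Then $S_0\subseteq S_0'\subseteq S_1\subseteq\dots\subseteq S_p=C_i$ and $|S_r'\setminus S_r|\le b$. Apply Lemma 5(D) to $g_A$, first with $l=i_r$ and then with $l=i_{r+1}-1$. This gives

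$$
G(z)AH^{-1}\mathscr E(S_r)\lesssim\mathscr E(S_r)+\omega\mathscr B,\qquad
G(z)AH^{-1}\mathscr E(S_r')\lesssim\mathscr E(S_{r+1})+\omega\mathscr B .
$$

The polynomials $G(x)\,u^\top(x-z)$ with $\|u\|\le1$ also show that $|G(z)|\mathscr B\lesssim\mathscr E(S_0)$.

Multiply the ellipsoids by $H^{-1/2}$ and replace $\mathscr A$ by $H^{-1/2}\mathscr AH^{-1/2}$. Take $a=2\alpha$, which absorbs the factors $e^{O(T^2)}$ and satisfies $\omega\le e^{-a^2}$. The hypotheses of Lemma 6 now hold with $q=2p$. The steps from $S_r$ to $S_r'$ have type (II), and the steps from $S_r'$ to $S_{r+1}$ have type (I).

Since $\Lambda\le4Rn/b$, we obtain $e(C_i)\gtrsim\exp(-8R\alpha n/b)$. Lemma 5(B) gives the claim. □

### 4.3 Proof of Theorem 2

Define

$$
\Phi(i)=\max\sum_J\log\Big(\frac{140n}{b}\big(1+R_{b+1}(J)\big)\,k(J)^3\Big), \tag{10}
$$

where the maximum is over families, possibly empty, of disjoint intervals $J\subseteq[1,i)$ with $\nu(J)>N$.

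**Lemma 8** *For all large $T$ and every pattern of length $T$, $\operatorname{acc}(x_T)\le\Phi(T)+O(\log T)$.*

*Proof* Put $\beta_i=e^{\Phi(i)}$, so that $1\le\beta_i\le e^{O(T)}$. We prove by induction on $i\le T$ that

$$
v_{Di}(C_i)\ge\exp(-T^3\beta_i). \tag{11}
$$

If $|C_i|\le N$, this follows from Lemma 7 with $j=0$ and $\alpha=T^{5/2}$.

Otherwise, rank the elements of $C_i$ from largest to smallest. Put $m_1=N$ and $m_k=M_k$ for $2\le k\le d$. For each $k$ with $|C_i|>m_k$, let $j_k=\sigma_{m_k+1}(i)$ and define a set $Y_k$ as follows:

- if $k<d$, then $Y_k$ consists of the elements of $C_i$ with rank in $(m_k,m_{k+1}]$;
- if $k=d$, then $Y_d=\{1,\dots,j_d\}\setminus C_{j_d}$, which has at most $c\le M_d$ elements.

In each case $Y_k\subseteq\{1,\dots,j_k\}$ and $|Y_k|<M_{k+2}$. Lemma 5(C) with $l=j_k$ and the induction hypothesis give

$$
v_{k+2}(Y_k)\gtrsim\exp\big(-(k+2)T^3\beta_{j_k}\big).
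$$

Multiply the polynomials attaining these values. If $j_d$ is defined, multiply also by the polynomial attaining $v_{Dj_d}(C_{j_d})$. The product is tame, has degree at most $Di-2$, and vanishes at the points indexed by $C_i\cap[1,j_1]$. The hypothesis of Lemma 7 thus holds with $j=j_1$ and

$$
\alpha=T^3\sum_k(k+4)\beta_{j_k}.
$$

The interval $[j_k,i)$ has fresh count greater than $N$, has degree at least $k$, and contains $[j_1+1,i)$. With $R$ as in Lemma 7, definition (10) therefore gives $\beta_i\ge140(n/b)Rk^3\beta_{j_k}$. Since $\sum_{k\ge1}(k+4)/k^3<7$, we get $20R\alpha n/b\le T^3\beta_i$. This proves (11).

Finally, multiplying by a linear function that vanishes at $z$ shows that $e_{DT+1}(C_T)\gtrsim v_{DT}(C_T)$. Lemma 5(A) then yields $\|x_T-z\|\ge\exp(-2T^3\beta_T)$. □

*Proof of Theorem 2* For $n\ge8$, take $b=\lfloor n/8\rfloor$ and $N=\lfloor n^2/4\rfloor$. For $n<8$, take $b=1$ and $N=0$. Then (9) holds, and

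$$
n/b\le15,\qquad 36(N+1)\ge M_2,\qquad 36(b+1)\ge n+1 .
$$

Split a family attaining (10) into groups of 36 consecutive intervals. The intervals left over contribute $O(\log T)$.

Let $J^*$ be the smallest interval containing a group. Then $\nu(J^*)\ge M_2$, and each $J$ in the group satisfies

$$
k(J^*)\ge\max\{2,k(J)\},\qquad 1+R_{b+1}(J)\le72R_{n+1}(J^*).
$$

The group's contribution to (10) is thus at most an absolute constant times $\log(k(J^*)R_{n+1}(J^*))$. The intervals $J^*$ are disjoint, so $\Phi(T)$ is at most an absolute multiple of $\operatorname{cap}(T)$, plus $O(\log T)$. Lemma 8 and the linear growth of the capacity complete the proof. □

## 5 Timing scalability

**Assumption 3** The $i$th evaluation issued takes time $\xi_i>0$. The $\xi_i$ are independent of one another and of $f$, with common distribution function $F$ and finite mean $\bar\xi$. Evaluations cannot be interrupted, and at most $c$ are in progress at once.

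A *manager* chooses the issue times $t_1\le t_2\le\cdots$ of infinitely many evaluations. It may leave workers idle or launch them in bursts. Let $x(t)$ be the estimate attached to the last evaluation issued by time $t$. If $\operatorname{acc}(x(t))/t\to\gamma$, then reaching error $\epsilon$ takes time asymptotic to $\gamma^{-1}\log\log(1/\epsilon)$.

Put $\lambda=c/\bar\xi$ and define

$$
\tau(m)=\min\{u>0:\lambda uF(u)\ge m\},\qquad\tau_k=\tau(M_k).
$$

Roughly, $\tau(m)$ is the time needed to start and finish $m$ new evaluations. Two bounds will be useful:

$$
\tau(gm)\le g\,\tau(m)\quad(g\ge1),\qquad \lambda\tau(m)\le2\max\{c,m\}. \tag{12}
$$

The first follows from the monotonicity of $F$, and the second from $F(2\bar\xi)\ge1/2$. Set

$$
\Gamma=\max\Big\{\frac{\log(1+\tau_2/\tau_1)}{\tau_2},\ \max_{2\le k\le d}\frac{\log k}{\tau_k}\Big\},
\qquad
\Gamma^*=\frac{2\lambda}{n^2}\log\frac{n^2}{\lambda\tau_1}.
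$$

**Theorem 3** *Let Assumption 3 hold.*

(A) *Under Assumption 1, Algorithm 1 with a suitable manager satisfies, almost surely,*

$$
\liminf_{t\to\infty}\operatorname{acc}(x(t))/t\ge\Gamma/78 .
$$

*This holds with greedy targets and a manager that knows only $\bar\xi$. It also holds with fixed targets and a manager that knows $F$ and may issue a point more than once. In the second version, with probability at least $1-4n\eta$ over a uniform shift $w$, the sequence of distinct points is the same for all evaluation times.*

(B) *Under Assumption 2, every method with every manager satisfies, almost surely and for every $x^*$ as in Theorem 2,*

$$
\limsup_{t\to\infty}\operatorname{acc}(x(t))/t\le K'\Gamma ,
$$

*where $K'$ is an absolute constant.*

(C) *For every $\delta>0$ there is $\delta'>0$, independent of $F$, such that whenever $n+c\le\delta'n^2$, the bounds in (A) and (B) can be replaced by $(1-\delta)\Gamma^*$ and $(1+\delta)\Gamma^*$.*

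### 5.1 A reproducible manager

*Proof of Theorem 3(A) and the first bound in (C)* Fix $\epsilon\in(0,1]$. The manager issues an evaluation as soon as a worker is free and time $\epsilon/\lambda$ has passed since the previous issue. Outside these pauses all workers are busy, so

$$
t_T\le\frac{\epsilon T}\lambda+\frac1c\sum_{i\le T}\xi_i=(1+\epsilon+o(1))\frac T\lambda . \tag{13}
$$

*Stages.* The first $L$ points are issued once each. Later points are grouped into stages. A stage with *quota* $m$ consists of the next $2m$ points of Algorithm 1. They are issued cyclically until each has been issued and $m$ different ones have returned. Repeated copies do not advance the index in Algorithm 1. Every unreturned point occupies a worker, so $|C_i|\ge i-c$ still holds.

We bound the number of issues in a stage. Let $u=\tau(m)$, and divide the issues into blocks of length $2m\lceil2/F(u)\rceil\le6\lambda u$. Within a block, a given point has no copy of duration at most $u$ with probability at most $e^{-2}$. By Markov's inequality, with probability at least $1/2$ there are $m$ points that have such a copy.

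After such a block, the stage makes at most $\lambda u/\epsilon$ further issues. Conditionally on all earlier durations, the number of issues in the stage is therefore dominated by a variable with a geometric tail and mean at most

$$
13\lambda\tau(m)/\epsilon. \tag{14}
$$

By the strong law for martingales, (14) also bounds the long-run average over stages with quota $m$.

*Targets.* We use one of two plans. Targets are constant within a stage and equal $1$ in the first stage.

1. Every stage has quota $M_k$, and the target is multiplied by $k$ from one stage to the next.
2. A cycle consists of one stage with quota $M_2$ and some target $A$, followed by $R$ stages with quota $M_1$ and targets $A,2A,\dots,RA$. The next cycle begins with target $(R+1)A$.

In the first plan, each of the first $k$ terms of the sum in (3) is at least the previous stage's target. In the second, the first term is at least the previous stage's target, and the second is at least the target of the last completed stage with quota $M_2$. Both plans are therefore admissible for all evaluation times, and both parts of Lemma 2 apply.

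*Rates.* Take $\epsilon=1$. By (13) and (14), the first plan has rate at least $\log k/(26\tau_k)$. With $R=\lceil\tau_2/\tau_1\rceil$, the second has rate at least

$$
\frac{\log(1+R)}{26(\tau_2+R\tau_1)}\ge\frac{\log(1+\tau_2/\tau_1)}{78\tau_2}.
$$

The best of these plans has rate at least $\Gamma/78$.

For (C), put $\kappa=n^2/(\lambda\tau_1)$. By (12), $\kappa\ge1/(2\delta')$. Use the second plan with $R=\lfloor\epsilon^2\kappa\rfloor$, but let each stage with quota $M_2$ consist of $M_2+c$ points issued once. Its quota is then met automatically. The rate is at least

$$
\frac{\lambda\log(\epsilon^2\kappa)}{(1+\epsilon)(M_2+c+13\epsilon n^2)} .
$$

This exceeds $(1-\delta)\Gamma^*$ when first $\epsilon$ and then $\delta'$ are small enough.

*Greedy targets.* Keep the same issue times, which do not depend on the plan, and issue a new point every time. Each stage becomes an interval whose fresh count is at least its quota. Inequalities (5) and (6) show that the greedy targets grow at least as fast as those of either plan. □

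### 5.2 The bound for every manager

*Proof of Theorem 3(B) and the second bound in (C)* Let $T$ be the number of issues by time $t$. We have $\sum_{i\le T}\xi_i\le ct+c\max_{i\le T}\xi_i$, and the maximum is almost surely $o(T)$. Hence $T\le(1+o(1))\lambda t$.

Call $t_i-t_j$ the *span* of $[j,i)$. The spans of disjoint intervals sum to at most $t$. Every evaluation counted by $\nu(J)$ has duration at most the span of $J$.

Consider disjoint intervals with fresh count at least $m$, and let $u<\tau(m)$. At most $t/u$ of them have span greater than $u$. By the strong law, at most $(\lambda F(u)+o(1))t/m$ have span at most $u$. Since $\lambda F(u)/m<1/u$, for large $t$ the number of intervals is at most

$$
3t/\tau(m). \tag{15}
$$

*The depth terms in (2).* By (15), there are at most $3t/\tau_2$ intervals, and their depths sum to at most $3t/\tau_1$. We use the inequality

$$
\log R\le\log\kappa+R/\kappa, \tag{16}
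$$

with $\kappa=\tau_2/\tau_1$. The depth terms then sum to at most $(3t/\tau_2)(\log\kappa+1)\le9\Gamma t$.

*The degree terms in (2).* For an interval $J$ of degree $k$, put $u=\tau_k/32$. Then $\log k\le32\Gamma u$ and $\lambda F(u)\le M_k/\tau_k$. Intervals with span greater than $u$ contribute at most $32\Gamma t$ in total, over all $k$. Intervals with more than $\lambda u$ indices contribute at most $32\Gamma T/\lambda$.

Each remaining interval of degree $k$ contains an index $i$ with $\xi_i\le u$ such that at least $M_k-1$ of the next $\lfloor\lambda u\rfloor$ durations are also at most $u$. Since $\lambda uF(u)\le M_k/32$, a given index has this property with probability at most

$$
F(u)\Big(\frac{eM_k}{32(M_k-1)}\Big)^{M_k-1}\le F(u)\,4^{1-M_k}.
$$

By the strong law for finitely dependent sequences, these intervals contribute at most

$$
t\sum_{k=2}^d\frac{\log k}{\tau_k}M_k4^{1-M_k}+o(t)\le\Gamma t+o(t).
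$$

Thus $\operatorname{cap}(T)\le75\Gamma t$ for large $t$, and Theorem 2 gives (B).

*The sharp bound.* Fix a small $\epsilon>0$. For small $\delta'$, the dimension $n$ is large and $d=2$. The integers $b=\lfloor\epsilon n\rfloor$ and $N=\lfloor(\frac12-2\epsilon)n^2\rfloor$ satisfy (9).

A family in (10) has at most $T/(N+1)$ members. By (12) and (15), their depths $R_{b+1}(J)$ sum to at most $6t/(\epsilon\tau_1)$. Apply (16) to $1+R_{b+1}(J)$ with $\kappa=n^2/(\lambda\tau_1)$. This gives

$$
\limsup_{t\to\infty}\frac{\Phi(T)}t\le\frac{\lambda\,(\log\kappa+K_\epsilon)}{(\frac12-2\epsilon)n^2},
$$

where $K_\epsilon$ depends only on $\epsilon$. Since $\kappa\ge1/(2\delta')$, Lemma 8 gives the claim when first $\epsilon$ and then $\delta'$ are small enough. □

### 5.3 Asynchronous versus batch evaluation

We compare two distributions with mean $1$. Constant times have $\tau(m)=\max\{1,m/c\}$. Times uniform on $[0,2]$, a rescaling of the pauses used in [10], have $\tau(m)=\max\{\sqrt{2m/c},m/c\}$. Substituting into Theorem 3 gives Table 1. The last row uses $M_k\ge kM_2/3$ for $k\ge2$.

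**Table 1** Optimal wall-clock rates. In the first two rows, $c=\lceil n^\theta\rceil$, $n\to\infty$, and factors $1+o(1)$ are omitted. The last row holds for all $n$, up to absolute constants.

| Workers | Constant times | Uniform times |
|---|---|---|
| $0\le\theta\le1$ | $2c\log n/n^2$ | $2c\log n/n^2$ |
| $1\le\theta<2$ | $(4-2\theta)\,c\log n/n^2$ | $(3-\theta)\,c\log n/n^2$ |
| $c\ge M_2$ | $\log d$ | $\sqrt c\,\log(n+1)/n$ |

The first row holds for every $F$ with finite mean, because $n+1\le\lambda\tau_1\le2\max\{c,n+1\}$. In high dimension, a single local run therefore has asymptotically perfect speedup with up to $n$ workers, however variable the times are. Beyond that point, uniformly distributed times give a higher optimal rate than constant times with the same mean.

Now consider a manager that, like POSMM, issues $c$ points and waits for all of them. It produces the pattern of constant times, and its batches last at least $1$ on average. Its rate is thus bounded by the constant-time column. For $c\ge M_2$ this is $O(\log d)=O(\log c)$. With uniform times and fixed $n$, the reproducible manager of Sect. 5.1 is faster by a factor of order at least $\sqrt c/\log c$, although it performs fewer than twice as many evaluations per unit time.

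## 6 Discussion

Up to absolute constants, the best local rate is determined by the capacity (2). Each stretch of evaluations large enough to rebuild a quadratic model contributes according to the polynomial degree it supports and the number of successive gradient updates it contains. Interpolating the most recently issued of the returned points realizes this capacity on every pattern.

Under independent evaluation times, reproducibility costs at most a constant factor in the rate, and nothing to leading order when $n+c=o(n^2)$. The distinct points and rounded estimates are reproduced, while the number of copies of each point may vary. Copies help only because each evaluation draws a new time. When times are instead determined by the points, Theorems 1 and 2 still apply.

The results are local and asymptotic. They assume exact values, ignore the manager's arithmetic, and give no guarantee at a fixed machine precision. The absolute constants have not been optimized, and the sharp wall-clock constant remains open when $c$ is of order $n^2$ or larger.

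## References

1. Bojańczyk, A.: Optimal asynchronous Newton method for the solution of nonlinear equations. J. ACM **31**, 792–803 (1984)
2. Brent, R.P.: Some efficient algorithms for solving systems of nonlinear equations. SIAM J. Numer. Anal. **10**, 327–344 (1973)
3. Brent, R., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341 (1973)
4. Doikov, N., Grapiglia, G.N.: First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412 (2023)
5. Hannah, R., Yin, W.: More iterations per second, same quality: why asynchronous algorithms may drastically outperform traditional ones. arXiv:1708.05136 (2017)
6. Hough, P.D., Kolda, T.G., Torczon, V.J.: Asynchronous parallel pattern search for nonlinear optimization. SIAM J. Sci. Comput. **23**, 134–156 (2001)
7. Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J.: Reproducibility in learning. In: Proceedings of the 54th ACM Symposium on Theory of Computing (2022)
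8. Jarratt, P.: An iterative method for locating turning points. Comput. J. **10**, 82–84 (1967)
9. Kung, H.T.: Synchronized and asynchronous parallel algorithms for multiprocessors. In: Algorithms and Complexity: New Directions and Recent Results. Academic Press (1976)
10. Larson, J., Wild, S.M.: Asynchronously parallel optimization solver for finding multiple minima. Math. Program. Comput. **10**, 303–332 (2018)
11. Miranker, W.L.: Parallel methods for approximating the root of a function. IBM J. Res. Dev. **13**, 297–301 (1969)
12. Powell, M.J.D.: UOBYQA: unconstrained optimization by quadratic approximation. Math. Program. **92**, 555–582 (2002)
13. Rabin, M.O.: Solving linear equations by means of scalar products. In: Complexity of Computer Computations. Plenum (1972)
14. Shamanskii, V.E.: A modification of Newton's method. Ukr. Math. J. **19**, 118–122 (1967)
15. Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.: Information-Based Complexity. Academic Press (1988)
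16. Tyurin, A.: Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929 (2024)
17. Tyurin, A., Richtárik, P.: Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387 (2023)
18. Winograd, S.: Parallel iteration methods. In: Complexity of Computer Computations. Plenum (1972)
19. Wolfe, P.: The secant method for simultaneous nonlinear equations. Commun. ACM **2**(12), 12–13 (1959)
20. Woodworth, B., Wang, J., Smith, A., McMahan, B., Srebro, N.: Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222 (2018)
21. Wu, D., Xie, P.: Parallel model-based derivative-free optimization via rank-two KKT updates. arXiv:2607.24813 (2026)
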